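\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\vb}{\mathrm{vb}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}
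\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\PRG}{\mathrm{PRG}}

\title{The Cost of Reducing Tolerant Robust Learning to PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Pathak and Urner showed that a tolerance $\gamma$ in the perturbation radius lets one turn any PAC learner into an adversarially robust learner. In a metric space of doubling dimension $d$, their overhead is $(1+1/\gamma)^{O(d)}$. We determine the best possible overhead, space by space.

Our first result is that the overhead is governed by one geometric quantity, the \emph{overlap} $\omega$. This is the largest probability mass that noise distributions can be made to share whenever the adversary can confuse their centers. In every complete doubling space, one call to the PAC learner with overhead $\widetilde O(d/\omega)$ suffices. Conversely, up to an additive constant in $\gamma$, every black-box reduction has cost $\Omega(1/\omega)$, even for classes of VC-dimension two.

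Our second result locates, for every norm on $\R^d$, the tolerance at which efficient PAC learning starts to imply efficient robust learning. Up to polylogarithmic factors it is the \emph{vector balancing constant} of the norm, a classical quantity in discrepancy theory. Above this threshold, correlated Gaussian noise gives a polynomial-time reduction. Below it no polynomial black-box reduction exists. Moreover, under cryptographic assumptions, some class of two polynomial-size circuits then has no efficient tolerant learner of any kind.
\end{abstract}

\section{Introduction}

An adversarially robust classifier must be correct on a whole ball of radius $r$ around a test point. \citet{MHS19} proved that VC classes can be learned in this sense. Recent work shows that the number of examples needed is of the same order as in ordinary PAC learning \citep{Mon26,HS26}. The remaining difficulty is algorithmic. Robust learners typically rely on robust empirical risk minimization, which has to account for every point of every ball. We would much rather use an ordinary learner, and run it on a modest number of points.

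\citet{APU23} showed that this becomes possible with \emph{tolerance}. Their learner has to be robust at radius $r$, but competes with hypotheses that are robust at radius $(1+\gamma)r$. Their perturb-and-smooth algorithm adds noise to the data, calls an ordinary PAC learner once, and predicts by a local majority vote. The PAC learner must reach an error that is exponentially small in the doubling dimension, and the authors note that this rules out high-dimensional data. Their second algorithm needs far fewer examples, but it returns to robust empirical risk minimization.

This leaves a basic question. Given a metric and a tolerance, how much more expensive is robust learning than ordinary learning? Lower bounds for randomized smoothing do not answer it, since a reduction can do much more than smooth. It can search adaptively for adversarial examples, retrain, boost, or call the learner again after seeing the test point.

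{\bf Overlap.}
Call two points \emph{confusable} if their $r$-balls meet. Give every point a noise distribution on its $(1+\gamma)r$-ball, in such a way that the distributions of any two confusable points share as much mass as possible. We call this shared mass the overlap. We show that its reciprocal is the cost of the best reduction. The algorithm that achieves this cost does not take a majority vote, and there are norms in which a majority vote cannot achieve it.

{\bf The tolerance needed for efficiency.}
The overlap grows with $\gamma$, and at some point the overhead becomes polynomial in the dimension. For normed spaces we identify this point. It is the answer to an old geometric question: how small can a sum of vectors from the unit ball always be made by choosing their signs?

\section{Our results}

We work in the tolerantly realizable setting, and write $R=(1+\gamma)r$. Let $\omega(r,R)$ denote the overlap (Definition~\ref{def:overlap}).

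\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $X$ be a complete metric space of doubling dimension $d$, and let $\rho>0$ be an arbitrarily small slack.
\begin{itemize}
\item One call to any PAC learner, with target error $\varepsilon/q$, gives a tolerant learner with error $\varepsilon$. Here $q=O\big(d\log(R/\rho)/\omega(r+\rho,R-\rho)\big)$.
\item On well-separated copies of $X$, every black-box reduction has cost $\Omega(1/\omega(r,R+4r))$, even for classes of VC-dimension two. If $X$ is a normed space, this holds on $X$ itself.
\end{itemize}
\end{theorem}

For a normed space $X=(\R^d,\|\cdot\|)$, the vector balancing constant is
\[
\vb(X)=\sup_{k}\ \sup_{\|v_1\|,\dots,\|v_k\|\le 1}\ \min_{a\in\{-1,1\}^k}\Big\|\sum_i a_iv_i\Big\|.
\]

\begin{theorem}[Informal version of Theorems~\ref{thm:norms}, \ref{thm:gauss} and~\ref{thm:crypto}]
Let $X$ be any $d$-dimensional normed space.
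\begin{itemize}
\item If $\gamma\ge\vb(X)\cdot\mathrm{polylog}(d)$, every efficiently PAC learnable class is efficiently tolerantly learnable.
\item If $\gamma\le\vb(X)/\mathrm{polylog}(d)$, every black-box reduction has superpolynomial cost. For constant $\gamma$ the cost is $2^{\Theta(d)}$.
\item Assume indistinguishability obfuscation and subexponentially secure injective pseudorandom generators. If the norm is efficiently computable and $\gamma\le\vb(X)/\mathrm{polylog}(d)$, some class of two polynomial-size circuits has no efficient tolerant learner, proper or improper.
\end{itemize}
\end{theorem}

Thus the exponential overhead of \citet{APU23} cannot be avoided at constant tolerance, in any norm. Up to logarithms, the critical tolerance is $d^{\max\{1/2,1/p\}}$ for $\ell_p$, and $d$ for the earthmover distance between images.

The results have two main limits. Because of the shift by $4r$, the lower bound for unrestricted reductions does not capture the dependence on $\gamma$ as $\gamma\to0$ (see Remark~\ref{rem:local}). Also, in a general metric space we bound only the use of examples and of the PAC learner. Running times are bounded in normed spaces, given two matrices that depend on the norm.

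\section{Related work}

After \citet{APU23}, the sample complexity of tolerant learning was studied by \citet{BHKYC23} and \citet{APU25}. The latter replace each ball by a finite set of exponential size, in their analysis or in the algorithm. \citet{Mon26} removes the dimension from the sample complexity, even without tolerance, using a robust empirical risk minimizer. \citet{MHS20} reduce robust learning to PAC learning for finite perturbation sets. They count calls to the learner and do not charge for searching the perturbation sets. That search is what we study.

Gaussian smoothing was analyzed by \citet{CRK19}, and the proof of Theorem~\ref{thm:gauss} is a standard argument of that kind. The new point there is that its tolerance is nearly optimal in every norm. \citet{GU20} make classifiers robust using padded random partitions. \citet{BDMZ20}, \citet{KLGF20} and \citet{YDHSRL20} prove limits on smoothing, which do not apply to other algorithms. \citet{BLPR19} and \citet{DNV19} construct tasks that are easy to learn but hard to learn robustly. Their tasks are easy on particular distributions, where a fragile feature reveals the label. Our hard classes are easy to learn on every distribution.

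Several of our tools come from other areas. Pairwise intersecting lists are known in distributed computing as quorum systems or regional matchings \citep{AP95}. Our prediction rule is the classical argument that bounds decision-tree depth by a product of certificate sizes \citep{BI87}; see \citet{PW02} for its use with quorums. The double-masking defense against image patches \citep{XMM22} rests on a related intersection idea.

The overlap is a relative of the separation modulus, which \citet{Naor21} determined up to lower-order factors for norms with enough symmetries. \citet{GFL26} obtain vector balancing bounds from densities that change little under translation. \citet{DNTT18} proved that $\vb$ agrees with a Gaussian factorization constant up to polylogarithmic factors. Our Lemma~\ref{lem:geometry} follows their method and adds a shattering step in the manner of \citet{Elt83} and \citet{RV06}.

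\section{Notations and setup}

Throughout, $(X,\dist)$ is a complete metric space of doubling dimension $d\ge1$. That is, every ball can be covered by $2^d$ balls of half its radius. The closed ball of radius $t$ around $x$ is $\B_t(x)$, and it is compact. Hypotheses are Borel maps $X\to\{0,1\}$. For a distribution $P$ on $X\times\{0,1\}$, put
\[
\cL^t_P(h)=\Pr_{(x,y)\sim P}\big[\exists z\in\B_t(x):h(z)\ne y\big].
\]
Fix $r,\gamma>0$ and $R=(1+\gamma)r$. We call $P$ \emph{tolerantly realizable} by a class $\cH$ if $\inf_{h\in\cH}\cL^R_P(h)=0$. Given examples from such a $P$, a \emph{tolerant learner} must output a predictor $f$ with $\cL^r_P(f)\le\varepsilon$, with probability at least $1-\delta$. A \emph{PAC learner} is the case $r=R=0$. We write $m_\A(\varepsilon,\delta)$ for the sample complexity of a PAC learner $\A$.

\subsection{Reductions to non-robust learning}

\begin{definition}[Reduction]
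A \emph{reduction} knows $X$, $r$, $\gamma$ and $m_\A$, but not $\cH$. It may draw examples from $P$, run $\A$ on any labeled sequence, and evaluate any hypothesis returned by $\A$ at any point. It may do so adaptively and at random, both before and after it receives the test point. Evaluations that are made after it receives the test point, and within distance $R+r$ of that point, are called \emph{probes}. The \emph{cost} is the number of examples drawn, plus the total length of the sequences given to $\A$, plus the number of evaluations other than probes. It is counted over training and one prediction.
\end{definition}

Our upper bound also limits the number of probes, while our lower bound allows any number of them.

\subsection{The overlap of a metric space}

For Borel probability measures $\mu$ and $\nu$, let
\[
\ov(\mu,\nu)=\inf_A\big(\mu(A)+\nu(X\setminus A)\big).
\]
This is one minus their total variation distance. For discrete measures it equals $\sum_w\min\{\mu(w),\nu(w)\}$.

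\begin{definition}[Overlap]\label{def:overlap}
Points $x$ and $x'$ are \emph{$r$-confusable} if $\B_r(x)\cap\B_r(x')\neq\emptyset$. We set
\[
\omega(r,R)=\sup_{(\mu_x)_{x\in X}}\ \inf_{x,x'\ r\text{-confusable}}\ov(\mu_x,\mu_{x'}),
\]
where each $\mu_x$ is a probability measure on $\B_R(x)$.
\end{definition}

We use two ways of making things finite. First, a \emph{$\rho$-net} is a maximal set whose points are more than $\rho$ apart. A ball of radius $t\ge\rho$ contains at most $(4t/\rho)^d$ net points. We enumerate the net and write $\hat x$ for the first net point within distance $\rho$ of $x$.

Second, consider a family of balls, each of which meets only finitely many others. Call two points equivalent if they lie in the same balls, and fix a \emph{representative} of each class. Every ball is a finite union of classes. Moving all mass to the representatives keeps a measure inside its ball and cannot decrease any overlap.

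\section{The perturb-and-probe approach for tolerant adversarial learning}

Fix $0<\rho\le\gamma r/2$ and a $\rho$-net. Our algorithm uses a short list of points for each net point. The next lemma, proved in Appendix~\ref{app:lists}, provides these lists.

\begin{lemma}\label{lem:lists}
For some integer $q=O\big(d\log(R/\rho)/\omega(r+\rho,R-\rho)\big)$, one can assign to every net point $c$ a set $\Lambda(c)\subseteq\B_{R-\rho}(c)$ of at most $q$ points, so that $\Lambda(c)\cap\Lambda(c')\neq\emptyset$ whenever $c$ and $c'$ are $(r+\rho)$-confusable.
\end{lemma}

We train a hypothesis to be correct on the entire list of a typical example. At a test point $z$ we do not know which example $z$ came from, and there may be exponentially many candidates. However, all their lists meet the correct one, and this lets us find the label with few evaluations.

\begin{algorithm}
\caption{Perturb and Probe}\label{alg:main}
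\begin{algorithmic}
\State {\bf Input:} Data $((x_1,y_1),\dots,(x_m,y_m))$, lists $\Lambda$, PAC learner $\A$.
\State Draw $x_i'$ uniformly from $\Lambda(\hat x_i)$ for each $i$, and set $h=\A((x_1',y_1),\dots,(x_m',y_m))$.
\State {\bf Output:} The predictor $\bar h$, computed at a point $z$ as follows.
\State Let $\mathcal C$ be the set of net points in $\B_{r+\rho}(z)$.
\For{$q$ rounds, or until $\mathcal C$ is empty}
\State Take the first $c\in\mathcal C$ and evaluate $h$ on all of $\Lambda(c)$.
\State Delete from $\mathcal C$ every $c'$ whose list contains a point where $h$ was found to be $0$.
\EndFor
\State Set $\bar h(z)=1$ if $\mathcal C$ is nonempty, and $\bar h(z)=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $q$ be as in Lemma~\ref{lem:lists}, and let $\A$ be any PAC learner for $\cH$. Then Algorithm~\ref{alg:main}
\begin{itemize}
\item is a tolerant learner for $\cH$ with sample complexity $m_\A(\varepsilon/q,\delta)$;
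\item calls $\A$ once;
\item outputs a deterministic predictor that makes at most $q^2$ probes and no other evaluations.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that for every hypothesis $h$ and every pair $(x,y)$,
\begin{equation}\label{eq:decode}
h\equiv y\text{ on }\Lambda(\hat x)\quad\Longrightarrow\quad\bar h\equiv y\text{ on }\B_r(x).
\end{equation}
Let $z\in\B_r(x)$. Initially $\hat x\in\mathcal C$. Any two points of $\mathcal C$ are $(r+\rho)$-confusable, so the list of every candidate meets $\Lambda(\hat x)$.

If $y=1$, then $\hat x$ is never deleted and the output is $1$. Suppose that $y=0$. The list chosen in a round contains no previously found zero of $h$, yet it meets $\Lambda(\hat x)$. So every round finds a new point of $\Lambda(\hat x)$. Once all these points are found, every candidate has been deleted. Hence $\mathcal C$ is empty after at most $q$ rounds, which proves \eqref{eq:decode}.

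Since $\Lambda(\hat x)\subseteq\B_R(x)$, the distribution of the perturbed examples is realizable by $\cH$. With probability $1-\delta$, the hypothesis $h$ has error at most $\varepsilon/q$ on it. Each list point is drawn with probability at least $1/q$. So $h$ errs somewhere on $\Lambda(\hat x)$ with probability at most $\varepsilon$ over $(x,y)\sim P$, and \eqref{eq:decode} gives $\cL^r_P(\bar h)\le\varepsilon$. Finally, the predictor evaluates $h$ at no more than $q^2$ points, all within $(r+\rho)+(R-\rho)$ of $z$.
\end{proof}

{\bf Comparison with perturb-and-smooth.}
Take $\rho=\gamma r/4$, and let $\mu_x$ be uniform on the points of a $(\gamma r/2)$-net that lie in $\B_{R-\rho}(x)$. Any two $(r+\rho)$-confusable points share such a net point, so the overlap is at least $(8+8/\gamma)^{-d}$. For bounded $\gamma$, Theorem~\ref{thm:upper} therefore contains the $(1+1/\gamma)^{O(d)}$ guarantee of \citet{APU23}. It can also be superpolynomially better than a majority vote under any additive noise (Proposition~\ref{prop:majority}).

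{\bf The number of labeled examples.}
The factor $q$ need not be paid in labels. The loss ``$h$ errs somewhere on $\Lambda(\hat x)$'' has VC-dimension $O(\vc(\cH)\log(2q))$ \citep{AKM22}. So we may run an empirical risk minimizer (ERM) on the complete lists of $\widetilde O\big((\vc(\cH)\log(2q)+\log(1/\delta))/\varepsilon\big)$ examples and then apply \eqref{eq:decode}.

\section{A matching lower bound for all reductions}

On a small domain a learner can simply memorize, so a lower bound needs room for many unrelated examples. We use $X\times\N$ with the metric $\dist(x,x')+10R|j-j'|$, and call $X\times\{j\}$ the $j$-th \emph{site}. This space has doubling dimension $O(d)$. At the radii we use, it has the same overlaps as $X$.

\begin{theorem}\label{thm:lower}
Consider a reduction on $X\times\N$ with any number of probes, and with cost at most
\[
Q\le\frac{1}{10\,\omega(r,R+4r)}.
\]
There are a class $\cH$ with $\vc(\cH)\le2$, an ERM $\A$ for $\cH$, and a tolerantly realizable $P$, such that the output $f$ satisfies $\Ex\,\cL^r_P(f)>1/4$. If $X$ is a normed space, the same holds for reductions on $X$.
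\end{theorem}

The proof starts from the dual of the overlap. This is a random confusable pair together with a cut, such that neither endpoint can guess a nearby point on the other's side of the cut.

\begin{lemma}\label{lem:dual}
Let $\theta>\omega(r,t)$. There is a random triple $(x_0,x_1,A)$ with finitely many values, where $x_0$ and $x_1$ are $r$-confusable and $A\subseteq X$ is Borel, that has the following property. Put $E_0=A$ and $E_1=X\setminus A$. For each $y\in\{0,1\}$, each possible value $x$ of $x_y$, and each $w\in\B_t(x)$,
\[
\Pr[w\in E_y\mid x_y=x]\le2\theta.
\]
\end{lemma}

\begin{proof}
The probability measures on a compact ball form a weakly compact set, and the condition $\ov(\mu,\nu)\ge\theta$ is weakly closed. By Tychonoff's theorem there is a finite $F\subseteq X$ such that no family $(\mu_x)_{x\in F}$ has overlap at least $\theta$ on all confusable pairs in $F$. Form the equivalence classes of the balls $\B_t(x)$ with $x\in F$.

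Consider the following finite game. The maximizer picks a representative $w_x\in\B_t(x)$ for each $x\in F$. The minimizer picks confusable $x_0,x_1\in F$ and a union of classes $A$. The payoff is $\one[w_{x_0}\in E_0]+\one[w_{x_1}\in E_1]$. Against a mixed strategy with marginals $(\mu_x)$, the best reply yields the least overlap of a confusable pair. So the value is below $\theta$. By the minimax theorem, some distribution on triples satisfies
\[
\Pr[w_{x_0}\in E_0]+\Pr[w_{x_1}\in E_1]\le\theta
\]
for all choices of representatives. It then does so for all choices $w_x\in\B_t(x)$. Define
\[
m(x,y)=\max_{w\in\B_t(x)}\Pr[x_y=x,\ w\in E_y].
\]
Then $\sum_x m(x,y)\le\theta$ for each $y$.

We now prune. While there is a pair $(x,y)$ for which the remaining triples with $x_y=x$ have positive mass less than $m(x,y)/(2\theta)$, delete these triples. Each pair is used at most once, so the total mass deleted is strictly less than $1$. Conditioning on the remaining triples gives the required distribution.
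\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $Q$ is a positive integer. Apply Lemma~\ref{lem:dual} with $t=R+4r$ and $\theta=1/(9Q)$.

\emph{The instance.} On each of $N=100Q$ sites, independently draw a triple $(x_0,x_1,A)$ and a uniform bit $y$. The \emph{example} of the site is $(x_y,y)$, and its \emph{region} is
\[
\Omega=\big(\B_{R+2r}(x_0)\setminus A\big)\cup\big(\B_{R+2r}(x_1)\cap A\big).
\]
Since $\dist(x_0,x_1)\le2r$, we have $\B_R(x_y)\subseteq\Omega\subseteq\B_{R+4r}(x_y)$. Let $P$ be uniform on the $N$ examples. On each site, define the target $h^*$ and a decoy $g$ by
\[
h^*=y\cdot\one_\Omega,\qquad g=\one_{\Omega\cap A}.
\]
Both are zero on unused sites. Then $\cL^R_P(h^*)=0$.

For $j\le N$ and $b\in\{0,1\}$, let $g_{j,b}$ equal $b\cdot\one_\Omega$ on site $j$ and $g$ elsewhere. The class $\cH$ consists of $h^*$ and all the $g_{j,b}$. The sets $\{g_{j,b}\ne g\}$ are pairwise disjoint. So $\cH$ produces at most five patterns on any three points, and $\vc(\cH)\le2$. The learner $\A$ returns the first empirical risk minimizer in a fixed order of these names, with $h^*$ last.

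To test the reduction, choose a site $J$ uniformly. Present a point $z\in\B_r(x_0)\cap\B_r(x_1)$ of that site, chosen as a function of $(x_0,x_1)$ alone. Whatever the bit $y_J$ of the site is, $z$ is a legal perturbation of its example. It therefore suffices to show that $f(z)\ne y_J$ with probability greater than $1/4$. Averaging then fixes one instance.

\emph{What an example reveals.} On a site with example $(x,y)$, call a point \emph{hidden} if it lies in $E_y\cap\B_{R+4r}(x)$. At every point $w$ of the site that is not hidden,
\begin{equation}\label{eq:view}
\one_\Omega(w)=\one[w\in\B_{R+2r}(x)],\qquad g(w)=h^*(w)=y\cdot\one[w\in\B_{R+2r}(x)].
\end{equation}
For $w\notin E_y$ this follows from the definitions. For $w\notin\B_{R+4r}(x)$ all the terms vanish.

\emph{A simulated run.} Let $\mathcal I$ consist of $J$, the triple of site $J$, the examples of all other sites, the site indices of the training draws, and the coins of the reduction. Then $\mathcal I$ is independent of $y_J$. We simulate the reduction from $\mathcal I$ alone. The functions $g_{j,b}$ are computed exactly on site $J$, and from the right-hand sides of \eqref{eq:view} on the other sites. A call to $\A$ is answered by the first minimizer among the $g_{j,b}$. The simulation aborts if a training draw falls on site $J$, or if its cost would exceed $Q$. It outputs $y_J$ with probability at most $1/2$.

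Suppose that no training draw falls on site $J$, and that the simulation neither evaluates nor submits to $\A$ a hidden point of another site. Then all simulated values are correct. Also, $h^*$ agrees with $g_{J,y_J}$ on all submitted points, so the real $\A$ does not return $h^*$. By induction on the steps, the real and simulated runs coincide.

Probes stay on site $J$. Hence, given $\mathcal I$, the simulation uses a fixed set of at most $Q$ points on the other sites. By Lemma~\ref{lem:dual} and the independence of the sites, each of them is hidden with conditional probability at most $2\theta$. Therefore
\[
\Pr[f(z)\ne y_J]\ge\frac12-\frac QN-2\theta Q=\frac12-\frac1{100}-\frac29>\frac14.
\]

In a normed space, all regions, hidden points and probes of a site lie in one fixed bounded set. We then use far-apart translates of that set as the sites, and let all hypotheses vanish outside them.
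\end{proof}

\begin{remark}\label{rem:local}
The shift by $4r$ is needed only because a reduction may look outside the reference balls. Suppose that, apart from probes, it uses only points within distance $R$ of its training examples, as Algorithm~\ref{alg:main} does. Then the same proof works with $t=R$, and the bound holds with $\omega(r,R)$.
\end{remark}

\section{The critical tolerance of a norm}

From now on $X=(\R^d,\|\cdot\|)$ with $d\ge2$, so the doubling dimension is $\Theta(d)$. We scale so that $r=1$, and write $B$ for the unit ball and $\omega_t=\omega(1,t)$. Let $G$ be a standard Gaussian vector, and let $c_0,C_0>0$ denote universal constants whose values may change. For a matrix $S$ put $\ell(S)=(\Ex\|SG\|^2)^{1/2}$, and define
\begin{equation}\label{eq:lambda}
\lambda=\min\big\{\ell(S):\ \|S^{-1}v\|_2\le1\text{ for all }v\in B\big\}.
\end{equation}
Thus $\lambda$ is the size of the smallest Gaussian noise for which every perturbation is at most one standard deviation.

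\begin{lemma}\label{lem:geometry}
There are $v_0,\dots,v_k\in B$ and a number $\beta\ge c_0\lambda/\log^{5/2}d$ such that
\begin{equation}\label{eq:l1}
\Big\|\sum_{i=0}^k a_iv_i\Big\|\ge\frac{\beta}{k+1}\sum_{i=0}^k|a_i|\qquad\text{for all }a\in\R^{k+1}.
\end{equation}
Moreover, $\beta\le\vb(X)\le10\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:geometry}. Note that \eqref{eq:l1} forces $\beta\le k+1\le d$. The lemma lets us place a Hamming cube inside $X$. For $u\in\{0,1\}^k$ we write $|u|$ for its weight, and we identify $u$ with its support.

\begin{lemma}\label{lem:cube}
Let $t\ge1$, and suppose that $s=\lfloor\beta/(768t)\rfloor\ge1$. For $j\in\N$ and $a\in\{0,1\}^k$ put
\[
\iota(j,a)=\frac1s\Big(kj\,v_0+\sum_{i=1}^ka_iv_i\Big).
\]
Then $s\le k/64$, and there is a Borel map $\pi:\R^d\to\N\times\{0,1\}^k$ with these properties.
\begin{enumerate}
\item[(a)] If $|a\oplus b|\le s$, then $\|\iota(j,a)-\iota(j,b)\|\le1$.
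\item[(b)] If $\|w-\iota(j,a)\|\le t$, then $\pi(w)=(j,u)$ for some $u$ with $|u\oplus a|\le k/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $s$ follows from $\beta\le k+1$, and (a) is the triangle inequality. Given $w$, take the first rational vector $\alpha$ with $\|w-\frac1s\sum_i\alpha_iv_i\|\le2t$. Define $\pi(w)$ by rounding $\alpha_0/k$ to $\N$ and the other $\alpha_i$ to $\{0,1\}$. If there is no such $\alpha$, use a default value. In the situation of (b), inequality \eqref{eq:l1} gives
\[
\|\alpha-(kj,a)\|_1\le 3ts(k+1)/\beta\le k/128.
\]
So $j$ is recovered. Each wrongly rounded bit contributes at least $1/2$ to the left side, which proves (b).
\end{proof}

\begin{theorem}\label{thm:norms}
For every norm and every $t\ge2$,
\[
\frac1{15}\exp\Big(-\frac{16\lambda^2}{t^2}\Big)\ \le\ \omega_t\ \le\ 8\exp\Big(-c_0\max\Big\{\frac{\beta}{t},\frac{d}{t^2}\Big\}\Big).
\]
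Consequently, a reduction that achieves expected loss at most $1/4$ for all classes of VC-dimension at most two, given any ERM, has cost at least
\[
\frac1{80}\exp\Big(c_0\max\Big\{\frac{\vb(X)}{(\gamma+5)\log^{5/2}d},\ \frac{d}{(\gamma+5)^2}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
The left inequality and the term $d/t^2$ are proved in Appendix~\ref{app:overlap}. For the term $\beta/t$ we show that $\omega_t\le2\cdot4^{-s}$, with $s$ as in Lemma~\ref{lem:cube}. This is trivial if $s=0$.

Fix any family $(\mu_x)$. Draw $a\in\{0,1\}^k$ uniformly, draw $e$ uniformly among the vectors of weight $s$, and put $b=a\oplus e$. The points $x=\iota(1,a)$ and $x'=\iota(1,b)$ are confusable. Let $u(w)$ be the second component of $\pi(w)$. Let $A$ be the set of $w$ such that $u(w)\oplus a$ contains at least half of $e$.

For $w\in\B_t(x)$, the set $u(w)\oplus a$ has size at most $k/64$. Since $e$ is independent of $a$, a union bound over the halves of $e$ gives
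\[
\Ex\,\mu_x(A)\le2^s64^{-s/2}=4^{-s}.
\]
For $w\notin A$, the set $u(w)\oplus b$ contains at least half of $e$. Since $e$ is also independent of $b$, the same argument gives $\Ex\,\mu_{x'}(X\setminus A)\le4^{-s}$. So some confusable pair has overlap at most $2\cdot4^{-s}$.

The bound on the cost follows from Theorem~\ref{thm:lower}, with $t=\gamma+5$, and Lemma~\ref{lem:geometry}.
\end{proof}

The cost is therefore superpolynomial when $\gamma+5\le\vb(X)/\log^4d$. We next show that a tolerance just above $\vb(X)$ suffices for polynomial time. The learner is given a minimizer $S$ of \eqref{eq:lambda} and an Auerbach basis $b_1,\dots,b_d$. Such a basis exists for every norm, and satisfies $\|a\|_\infty\le\|\sum_ia_ib_i\|\le\|a\|_1$. We count arithmetic operations, Gaussian draws and evaluations of the norm as single steps.

\begin{theorem}\label{thm:gauss}
Let $\gamma\ge2$ and $q=32\exp(256\lambda^2/\gamma^2)$. For any PAC learner $\A$ there is a tolerant learner that calls $\A$ once, on $m_\A(\varepsilon/q,\delta/2)$ examples. It predicts by a majority of $O(d\log d+\log(1/(\varepsilon\delta)))$ evaluations. Its additional work is $\mathrm{poly}(d)$ per example and per evaluation. In particular, $q=\mathrm{poly}(d)$ if $\gamma\ge\vb(X)\log^2d$.
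\end{theorem}

\begin{proof}
Let $\eta=\frac{\gamma}{8\lambda}SG$. By Markov's inequality, $\Pr[\|\eta\|>\gamma/2]\le1/16$. For each training point $x$, draw a fresh $\eta$ and replace $x$ by $x+\eta$ if $\|\eta\|\le R$. The resulting distribution is realizable, so with probability $1-\delta/2$ the output $h$ of $\A$ has error at most $\varepsilon/q$. For an example $(x,y)$ let
\[
E=\{u:\|u\|\le R,\ h(x+u)\ne y\}.
\]
Call the example \emph{good} if $\Pr[\eta\in E]\le2/q$. All but an $\varepsilon/2$ fraction of the examples are good.

Round the test point $z$ to the lattice generated by the vectors $b_i/d$. This gives a point $z'$ with $\|z-z'\|\le1$. If $z\in\B_1(x)$, then $v=z'-x$ has norm at most $2$, and for a fixed $x$ it takes at most $(4d+1)^d$ values. The likelihood ratio of $v+\eta$ to $\eta$ has second moment at most $\exp(256\lambda^2/\gamma^2)=q/32$. For a good example, the Cauchy--Schwarz inequality gives $\Pr[v+\eta\in E]\le1/4$. Since $2+\gamma/2\le R$, we get
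\[
\Pr[h(z'+\eta)\ne y]\le\frac14+\frac1{16}.
\]

Draw $\eta_1,\dots,\eta_n$ once, and predict the majority of the labels $h(z'+\eta_i)$. Take $n=O(d\log d+\log(1/(\varepsilon\delta)))$. By Hoeffding's inequality and a union bound over $v$, a good example has an error in its ball with probability at most $\varepsilon\delta/4$. By Markov's inequality, with probability $1-\delta/2$ such examples have mass at most $\varepsilon/2$. The last claim follows from $\lambda\le C_0\vb(X)\log^{5/2}d$.
\end{proof}

{\bf Examples.}
For the Euclidean norm we have $\lambda=\sqrt d$. Theorems~\ref{thm:norms} and~\ref{thm:gauss} then show that polynomial overhead is possible exactly when $\gamma=\Omega(\sqrt{d/\log d})$, and that no norm allows less. For $\ell_p$ we have $\vb=\widetilde\Theta(d^{\max\{1/2,1/p\}})$. Spherical noise gives the upper bound, and coordinate or Hadamard vectors give the lower bound.

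For the earthmover norm on zero-sum functions on a pixel grid, take $\Omega(d)$ well-separated moves of a unit mass to an adjacent pixel. Their costs add under any choice of signs, so $\vb=\Omega(d)$. This is the worst possible order, since John's theorem gives $\lambda\le d$ for every norm.

\section{Hardness beyond black-box reductions}

A learner that knows the class might exploit its description. We show that in general this does not lower the critical tolerance.

Call a sequence of normed spaces $X_d$ \emph{explicit} if the norm is within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm, and can be approximated by circuits of size polynomial in $d$ and the number of bits of precision. A circuit acts on a real vector by reading $\mathrm{poly}(d)$ bits of each coordinate.

We use two cryptographic objects, both secure against polynomial-size circuits. An \emph{indistinguishability obfuscator} $\cO$ is an efficient randomized map from circuits to equivalent circuits. The obfuscations of any two equivalent circuits of the same size must be computationally indistinguishable; see \citet{JLS21} for a construction. The second object is an injective pseudorandom generator $\PRG:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$. It is \emph{subexponentially secure} if, for some $\xi>0$, circuits of size $2^{\kappa^\xi}$ have advantage at most $2^{-\kappa^\xi}$.

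\begin{theorem}\label{thm:crypto}
Assume that these two objects exist. Let $X_d$ be explicit, fix $\zeta>0$, and suppose that $1+\gamma\le\vb(X_d)/d^\zeta$. Then there are classes $\cH_d=\{h_0,h_1\}$ of polynomial-size circuits, and tolerantly realizable distributions $P_0,P_1$ on points with $\mathrm{poly}(d)$-bit coordinates, with the following property. Every learner whose training and prediction take polynomial time has expected loss at least $1/2-o(1)$ on $P_0$ or on $P_1$.

If the generator is subexponentially secure, it suffices that $1+\gamma\le\vb(X_d)/\log^{K}d$, for a constant $K$ that depends on $\xi$.
\end{theorem}

An ERM for $\cH_d$ just evaluates two circuits, so ordinary learning is easy even in the agnostic case. The proof uses a sparse code with a splitting property: however a codeword is written as a sum of two light vectors, one of them reveals the message. We construct it in Appendix~\ref{app:code}.

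\begin{lemma}\label{lem:code}
Let $\kappa$ and $k$ be integers with $\max\{2,\log_2k\}\le\kappa\le k$. There are circuits $\Enc$ and $\Dec$ of size $\mathrm{poly}(k)$ with the following properties. $\Enc$ maps $\{0,1\}^\kappa$ to vectors in $\{0,1\}^k$ of weight at most $48\kappa^4$, and $\Dec$ maps $\{0,1\}^k$ to lists of messages. If $u\oplus u'=\Enc(\sigma)$ and $|u|,|u'|\le k/16$, then $\sigma\in\Dec(u)\cup\Dec(u')$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Apply Lemma~\ref{lem:cube} with $t=1+\gamma$. At the price of a constant factor in $\beta$, we may take the $v_i$ to be rational with $\mathrm{poly}(d)$ bits. Any $\alpha$ with $\|w-\frac1s\sum_i\alpha_iv_i\|\le2t$ works in the proof of that lemma. When $j$ has $\mathrm{poly}(d)$ bits and $\|w-\iota(j,a)\|\le t$, such an $\alpha$ can be found by approximate convex minimization \citep{GLS88}. So $\pi$ has polynomial-size circuits.

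Put $\kappa=\lfloor(s/48)^{1/4}\rfloor$. By Lemma~\ref{lem:geometry}, $\kappa=d^{\Omega(1)}$ in the first case. In the second case we may assume $\xi\le1$, and we choose $K$ so that $\kappa\ge(\log_2 d)^{2/\xi}$. In both cases Lemma~\ref{lem:code} applies for large $d$, and codewords have weight at most $s$. Also, $2^{-\kappa}$ and the advantage of any $\mathrm{poly}(d)$-size circuit against $\PRG$ are negligible in $d$. We run $\cO$ with security parameter $d$, and pad all circuits below to a common size.

\emph{The instance.} For $a,b\in\{0,1\}^k$ and bits $y,c$, define circuits with two output bits, numbered $0$ and $1$:
\[
C_{a,y}(u)=(y,y)\cdot\one\big[|u\oplus a|\le k/32\big],\qquad
D_{b,c}(u)=(c,1-c)\cdot\one\big[|u\oplus b|\le k/32\big].
\]
For a message $\sigma$, put $b=a\oplus\Enc(\sigma)$ and
\[
\Gamma_{a,\sigma,y,c}(u)=\begin{cases}D_{b,c}(u)&\text{if }\sigma\in\Dec(u\oplus a),\\ C_{a,y}(u)&\text{otherwise.}\end{cases}
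\]
The hypothesis $h_i$ computes $\pi(w)=(j,u)$, reads the integer $j$ as a circuit, and returns output $i$ of that circuit on $u$. It returns $0$ if any step fails.

To sample from $P_i$, draw $a$, $\sigma$ and $y$ uniformly. Put $c=y\oplus i$ and $j=\cO(\Gamma_{a,\sigma,y,c})$, and output $(\iota(j,a),y)$. The adversary replaces this point by $\iota(j,b)$, which is legal by Lemma~\ref{lem:cube}(a).

If $\|w-\iota(j,a)\|\le R$, then $\pi(w)=(j,u)$ with $|u\oplus a|\le k/64$, and hence $|u\oplus b|\le k/32$. Output $i$ of both $C_{a,y}(u)$ and $D_{b,c}(u)$ is then $y$. Thus $\cL^R_{P_i}(h_i)=0$.

\emph{Two descriptions of $\Gamma$.} By definition, $\Gamma(u)=C_{a,y}(u)$ unless $\sigma\in\Dec(u\oplus a)$. We claim that also
\begin{equation}\label{eq:other}
\Gamma(u)=D_{b,c}(u)\quad\text{unless }\sigma\in\Dec(u\oplus b).
\end{equation}
The only case to check is that $\sigma$ lies in neither list. By Lemma~\ref{lem:code}, one of $|u\oplus a|$ and $|u\oplus b|$ then exceeds $k/16$. Since $s\le k/64$, both exceed $k/32$, and both circuits output $(0,0)$.

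\emph{Training examples.} We use the generator as in \citet{SW14}. Consider a circuit that contains $a,y,c$ and a string $\tau\in\{0,1\}^{2\kappa}$. On input $u$, it searches $\Dec(u\oplus a)$ for a $\sigma'$ with $\PRG(\sigma')=\tau$. It outputs $\Gamma_{a,\sigma',y,c}(u)$ if it finds one, and $C_{a,y}(u)$ otherwise.

For $\tau=\PRG(\sigma)$ this circuit is equivalent to $\Gamma_{a,\sigma,y,c}$, by injectivity, so we may obfuscate it instead. Now $\sigma$ enters only through $\tau$, so we may replace $\tau$ by a uniform string. Except with probability $2^{-\kappa}$, that string has no preimage, and the circuit is equivalent to $C_{a,y}$. Hence $(j,a,y)$ is indistinguishable from $(\cO(C_{a,y}),a,y)$.

\emph{The test point.} The vector $b$ is uniform and independent of $\sigma$. Consider the circuit that contains $b,y,c,\tau$ and searches $\Dec(u\oplus b)$ for a preimage $\sigma'$ of $\tau$. It outputs $\Gamma_{b\oplus\Enc(\sigma'),\sigma',y,c}(u)$ if it finds one, and $D_{b,c}(u)$ otherwise. By \eqref{eq:other}, it is equivalent to $\Gamma_{a,\sigma,y,c}$ when $\tau=\PRG(\sigma)$. The same three steps show that $(j,b,y)$ is indistinguishable from $(\cO(D_{b,c}),b,y)$.

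\emph{Conclusion.} Choose $i$ uniformly. Make these replacements, one at a time, in the polynomially many training examples and in the perturbed test example. The probability of a correct prediction changes negligibly. Afterwards the training data are independent of $i$, and the test point depends on $(y,i)$ only through $c=y\oplus i$. So the learner's whole input is independent of the test label, and it is correct with probability $1/2$. The loss is therefore at least $1/2-o(1)$ for one of the two values of $i$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ashtiani et al.(2023)]{APU23} H.~Ashtiani, V.~Pathak and R.~Urner. Adversarially robust learning with tolerance. \emph{ALT}, 2023. arXiv:2203.00849.

\bibitem[Ashtiani et al.(2025)]{APU25} H.~Ashtiani, V.~Pathak and R.~Urner. Simplifying adversarially robust PAC learning with tolerance. \emph{COLT}, 2025. arXiv:2502.07232.

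\bibitem[Attias et al.(2022)]{AKM22} I.~Attias, A.~Kontorovich and Y.~Mansour. Improved generalization bounds for adversarially robust learning. \emph{JMLR}, 2022.

\bibitem[Awerbuch and Peleg(1995)]{AP95} B.~Awerbuch and D.~Peleg. Online tracking of mobile users. \emph{J. ACM}, 1995.

\bibitem[Banaszczyk(1998)]{Ban98} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 1998.

\bibitem[Bhattacharjee et al.(2023)]{BHKYC23} R.~Bhattacharjee, M.~Hopkins, A.~Kumar, H.~Yu and K.~Chaudhuri. Robust empirical risk minimization with tolerance. \emph{ALT}, 2023.

\bibitem[Blum et al.(2020)]{BDMZ20} A.~Blum, T.~Dick, N.~Manoj and H.~Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 2020.

\bibitem[Blum and Impagliazzo(1987)]{BI87} M.~Blum and R.~Impagliazzo. Generic oracles and oracle classes. \emph{FOCS}, 1987.

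\bibitem[Bubeck et al.(2019)]{BLPR19} S.~Bubeck, Y.~T.~Lee, E.~Price and I.~Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.

\bibitem[Cohen et al.(2019)]{CRK19} J.~Cohen, E.~Rosenfeld and J.~Z.~Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.

\bibitem[Dadush et al.(2018)]{DNTT18} D.~Dadush, A.~Nikolov, K.~Talwar and N.~Tomczak-Jaegermann. Balancing vectors in any norm. \emph{FOCS}, 2018.

\bibitem[Degwekar et al.(2019)]{DNV19} A.~Degwekar, P.~Nakkiran and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.

\bibitem[Elton(1983)]{Elt83} J.~Elton. Sign-embeddings of $\ell_1^n$. \emph{Trans. Amer. Math. Soc.}, 1983.

\bibitem[G{\l}uch and Urbanke(2020)]{GU20} G.~G{\l}uch and R.~Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. \emph{AISTATS}, 2020.

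\bibitem[Gr\"otschel et al.(1988)]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Guo et al.(2026)]{GFL26} S.~Guo, E.~X.~Fang and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[Guruswami et al.(2009)]{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.

\bibitem[Hanneke and Shaeiri(2026)]{HS26} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Jain et al.(2021)]{JLS21} A.~Jain, H.~Lin and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.

\bibitem[Kleinberg and Tardos(2002)]{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.

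\bibitem[Kumar et al.(2020)]{KLGF20} A.~Kumar, A.~Levine, T.~Goldstein and S.~Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.

\bibitem[Lieb and Loss(2001)]{LL01} E.~Lieb and M.~Loss. \emph{Analysis}, second edition. AMS, 2001.

\bibitem[Montasser(2026)]{Mon26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et al.(2019)]{MHS19} O.~Montasser, S.~Hanneke and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.

\bibitem[Montasser et al.(2020)]{MHS20} O.~Montasser, S.~Hanneke and N.~Srebro. Reducing adversarially robust learning to non-robust PAC learning. \emph{NeurIPS}, 2020.

\bibitem[Naor(2021)]{Naor21} A.~Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

\bibitem[Parvaresh and Vardy(2005)]{PV05} F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. \emph{FOCS}, 2005.

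\bibitem[Peleg and Wool(2002)]{PW02} D.~Peleg and A.~Wool. How to be an efficient snoop, or the probe complexity of quorum systems. \emph{SIAM J. Discrete Math.}, 2002.

\bibitem[Pisier(1989)]{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Rudelson and Vershynin(2006)]{RV06} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 2006.

\bibitem[Sahai and Waters(2014)]{SW14} A.~Sahai and B.~Waters. How to use indistinguishability obfuscation: deniable encryption, and more. \emph{STOC}, 2014.

\bibitem[Spielman and Srivastava(2012)]{SS12} D.~Spielman and N.~Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.}, 2012.

\bibitem[Xiang et al.(2022)]{XMM22} C.~Xiang, S.~Mahloujifar and P.~Mittal. PatchCleanser: certifiably robust defense against adversarial patches for any image classifier. \emph{USENIX Security}, 2022.

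\bibitem[Yang et al.(2020)]{YDHSRL20} G.~Yang, T.~Duan, J.~E.~Hu, H.~Salman, I.~Razenshteyn and J.~Li. Randomized smoothing of all shapes and sizes. \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Write $\omega=\omega(r+\rho,R-\rho)$. For the net points $c$, choose measures $\mu_c$ on $\B_{R-\rho}(c)$ with overlap at least $\omega/2$ on all $(r+\rho)$-confusable pairs. Move their mass to representatives, so that each has finite support.

We use correlated sampling, in the spirit of \citet{KT02}. Give each representative $w$ an independent exponential variable $T_w$ of rate $1$. Let $c$ select the $w$ that minimizes $T_w/\mu_c(w)$. Both $c$ and $c'$ select $w$ if
\[
\frac{T_w}{\min\{\mu_c(w),\mu_{c'}(w)\}}<\frac{T_{w'}}{\max\{\mu_c(w'),\mu_{c'}(w')\}}\qquad\text{for all }w'\ne w.
\]
The rates of the exponential variables in this comparison sum to at most $2$. So the event has probability at least $\min\{\mu_c(w),\mu_{c'}(w)\}/2$. Summing over $w$, confusable net points make the same selection with probability at least $\omega/4$.

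Repeat this independently $q$ times, and let $\Lambda(c)$ be the set of selections of $c$. Put $D=(24R/\rho)^d$, which bounds the number of net points in a ball of radius $6R$. Call $c$ \emph{bad} if its list misses the list of some confusable net point. This has probability at most $De^{-q\omega/4}$. It depends only on variables attached to points within $3R$ of $c$. So it is independent of the collection of such events for net points more than $6R$ away.

For $q=\lceil4(1+2\ln D)/\omega\rceil$ we have $e\cdot De^{-q\omega/4}\cdot D\le1$. By the Lov\'asz local lemma, any finite set of bad events can be avoided. Each list has finitely many possible values, and each event involves finitely many lists. By compactness, all the bad events can be avoided at once. \qed

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

Let $\|\cdot\|_*$ be the dual norm. We use three known theorems.
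\begin{itemize}
\item \emph{Vector balancing} \citep{Ban98}. Vectors of Euclidean length at most $1/5$ have a signed sum in any convex body of Gaussian measure at least $1/2$.
\item \emph{$K$-convexity} \citep[Chapters 2 and 3]{Pis89}. Every $d\times d$ matrix $M$ satisfies
\[
\Ex\|MG\|_*\le C_0\log d\cdot\sup\{\tr(M^\top T):\ell(T)\le1\}.
\]
\item \emph{Restricted invertibility} \citep{SS12}. If $w_1,\dots,w_N\in\R^n$ and $\frac1N\sum_iw_iw_i^\top=I$, then some $\lfloor n/4\rfloor$ of these vectors satisfy $\|\sum_ia_iw_i\|_2\ge\frac{\sqrt n}{2}\|a\|_2$ for all $a$. For $n<4$, a single longest vector satisfies the same inequality.
\end{itemize}

Change coordinates so that the minimum in \eqref{eq:lambda} is attained at $S=I$. Then $B$ lies in the Euclidean unit ball, and $2\lambda B$ has Gaussian measure at least $3/4$. The first theorem gives $\vb(X)\le10\lambda$. Applying \eqref{eq:l1} to sign vectors gives $\beta\le\vb(X)$. It remains to find the $v_i$.

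\emph{Step 1: duality.} Call $v\in B$ a contact point if $\|v\|_2=1$. Contact points exist, by minimality. For a matrix $T$, let $\tau$ be the minimum of $\langle v,Tv\rangle$ over the contact points. Uniformly on $B$,
\[
\|(I+\epsilon T)^{-1}v\|_2^2=\|v\|_2^2-2\epsilon\langle v,Tv\rangle+O(\epsilon^2).
\]
As $\epsilon\downarrow0$, the maximizers of this expression approach the contact points. Hence $\max_{v\in B}\|(I+\epsilon T)^{-1}v\|_2\le1-\epsilon\tau+o(\epsilon)$. Rescaling $I+\epsilon T$ to be feasible in \eqref{eq:lambda} gives
\[
\lambda\le(\lambda+\epsilon\ell(T))(1-\epsilon\tau+o(\epsilon)),
\]
so $\tau\le\ell(T)/\lambda$. By the minimax theorem, some convex combination $M$ of the matrices $vv^\top$, over contact points $v$, satisfies $\tr(MT)\le\ell(T)/\lambda$ for all $T$. Thus $\tr M=1$, and $K$-convexity gives
\begin{equation}\label{eq:kconv}
\Ex\|MG\|_*\le C_0(\log d)/\lambda.
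\end{equation}

\emph{Step 2: well-conditioned contact points.} Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $M$. They sum to $1$, so $n\sigma_n\ge1/(1+\ln d)$ for some $n$. Let $\Pi$ project onto the span of the top $n$ eigenvectors. Let $W$ equal $M^{-1/2}$ on that span and $0$ on its orthogonal complement. Then $WMW=\Pi$, and $W=\sigma_n^{-3/2}MD$ for a matrix $D$ of operator norm at most $1$.

Approximate the weights in $M$ by rationals. This gives $u_1,\dots,u_N\in B$, possibly with repetitions, such that $\frac1N\sum_i(Wu_i)(Wu_i)^\top\succeq\Pi/2$. Whiten these vectors on the range of $\Pi$ and apply restricted invertibility. After relabeling, we obtain $m\ge n/8$ such that the matrix $Y=[Wu_1\cdots Wu_m]$ has least singular value at least $\sqrt{n/8}$.

Put $Z=Y(Y^\top Y)^{-1}$, and for $a\in\R^m$ put $\phi_a=WZa$. Then $\langle\phi_a,u_i\rangle=a_i$ for $i\le m$. The matrix $DZ$ has operator norm at most $\sqrt{8/n}$. The expected norm of a centered Gaussian vector is monotone in its covariance. So for a standard Gaussian $a$, inequality \eqref{eq:kconv} gives
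\[
\Ex\|\phi_a\|_*\le\sigma_n^{-3/2}\sqrt{8/n}\;\Ex\|MG\|_*\le C_0\,n(\log d)^{5/2}/\lambda.
\]
By Jensen's inequality, the expectation for uniform $a\in\{-1,1\}^m$ is at most $\sqrt{\pi/2}$ times as large. Call the resulting bound $\Theta$.

\emph{Step 3: shattering.} More than half of the sign vectors $a$ satisfy $\|\phi_a\|_*\le3\Theta$. By the Sauer--Shelah lemma, they shatter a set $J$ of at least $m/2$ coordinates. Given real numbers $(\alpha_i)_{i\in J}$, choose such an $a$ that agrees with their signs on $J$. Then
\[
\sum_{i\in J}|\alpha_i|=\Big\langle\phi_a,\sum_{i\in J}\alpha_iu_i\Big\rangle\le3\Theta\,\Big\|\sum_{i\in J}\alpha_iu_i\Big\|.
\]
So the vectors $(u_i)_{i\in J}$ satisfy \eqref{eq:l1} with $\beta=|J|/(3\Theta)\ge c_0\lambda/\log^{5/2}d$. \qed

\section{Overlap in normed spaces}\label{app:overlap}

\subsection{The Gaussian bound in Theorem~\ref{thm:norms}}

Let $S$ be invertible with $\ell(S)\le t/4$, and let $\mu$ be the law of $SG$ conditioned on $tB$. We claim that if $\|v\|\le t$ and $\|S^{-1}v\|_2\le\Delta$, then
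\begin{equation}\label{eq:gaussov}
\ov(\mu,\mu+v)\ge\tfrac1{15}e^{-\Delta^2/4},
\end{equation}
where $\mu+v$ is the translate of $\mu$ by $v$.

Let $\varphi$ be the density of $SG$. If $\|u\|\le t/2$, then $v/2+u$ lies in both $tB$ and $v+tB$. At this point, both densities are at least
\[
\varphi(u)\exp\big(-\Delta^2/8-|\langle S^{-1}u,S^{-1}v\rangle|/2\big).
\]
By Markov's inequality for second moments, the events $\|SG\|>t/2$ and $|\langle G,S^{-1}v\rangle|>2\Delta$ each have probability at most $1/4$. So the overlap is at least $\frac12e^{-\Delta^2/8-\Delta}$. Since $\Delta\le\Delta^2/8+2$, this gives \eqref{eq:gaussov}.

Now let $S$ be $t/(4\lambda)$ times a minimizer in \eqref{eq:lambda}, and put $\mu_x=\mu+x$. Confusable points differ by a vector of norm at most $2\le t$. So we may take $\Delta=8\lambda/t$, which gives $\omega_t\ge\frac1{15}e^{-16\lambda^2/t^2}$.

\subsection{The volume bound in Theorem~\ref{thm:norms}}

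Scale the coordinates so that $B$ has the volume of the Euclidean unit ball. Let $e$ be uniform in $B$, and put $\tau=t+1/2$ and $p=2\exp(-d/(32\tau^2))$. We first show that every Borel set $A$ contained in a translate of $\tau B$ satisfies
\begin{equation}\label{eq:riesz}
\Ex\,\vol(A\cap(A+e))\le p\,\vol(A).
\end{equation}
By Riesz's rearrangement inequality \citep[Theorem 3.7]{LL01}, the left side does not decrease if $A$ and $B$ are replaced by centered Euclidean balls of the same volumes. Then $A$ has some radius $a\le\tau$. The set $A\cap(A+e)$ is empty or lies in a ball of radius $(a^2-\|e\|_2^2/4)^{1/2}$. Its volume is therefore at most $\exp(-d\|e\|_2^2/(8\tau^2))\,\vol(A)$. Since $\Pr[\|e\|_2\le1/2]=2^{-d}$, inequality \eqref{eq:riesz} follows.

Take any family $(\mu_x)$ whose overlaps on confusable pairs are at least $\omega$. Restrict it to a $1/2$-net, and move the mass to representatives. For a representative $w$, put $f_w(x)=\mu_{\hat x}(w)$. Then $f_w$ vanishes outside $w+\tau B$, and $\sum_wf_w\equiv1$. Applying \eqref{eq:riesz} to the level sets of $f_w$ gives
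\[
\int\Ex\min\{f_w(x),f_w(x+e)\}\,dx\le p\int f_w.
\]
The net points of $x$ and $x+e$ are at distance at most $2$, so $\sum_w\min\{f_w(x),f_w(x+e)\}\ge\omega$. Integrate this over $x\in TB$, for a large $T$. Only representatives in $(T+\tau)B$ contribute, so
\[
\omega\,\vol(TB)\le p\,\vol((T+2\tau)B).
\]
Letting $T\to\infty$ gives $\omega_t\le p$. This completes the proof of Theorem~\ref{thm:norms}.

\subsection{A norm in which majority votes are not optimal}

\begin{proposition}\label{prop:majority}
Split $\R^d$, where $d=n^3$, into $n$ blocks of size $n^2$. Let $\|u\|=\sum_j\|u_j\|_2$, $r=1$ and $\gamma=12n$. Then Theorem~\ref{thm:upper} holds with $q=2^{O(n)}$. On the other hand, let $n$ be large, let $\mu$ be any noise law on $RB$, and let $\nu$ be any smoothing law. Then there are a hypothesis $h$ and a vector $v\in B$ such that
\[
\Pr_{\eta\sim\mu}[h(\eta)=1]\le2^{-\Omega(n^2)}\qquad\text{and}\qquad\Pr_{\eta\sim\nu}[h(v+\eta)=1]>1/2.
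\]
\end{proposition}

Thus an error of $2^{-O(d^{1/3})}$ under noise is enough for probing. To guarantee that a majority vote is correct, the error must be $2^{-\Omega(d^{2/3})}$.

\begin{proof}
There are at most $2^{3n}$ vectors $(k_1,\dots,k_n)$ of positive integers with sum at most $3n$. For each of them, take the Gaussian with standard deviation $k_j/n$ in every coordinate of block $j$. It has $\ell\le3n=\gamma/4$. Condition these Gaussians on $\gamma B$ and mix them uniformly. Given $\|v\|\le2$, the component with $k_j=\lfloor n\|v_j\|_2\rfloor+1$ has $\Delta^2\le n$ in \eqref{eq:gaussov}. Hence $\omega_\gamma\ge2^{-O(n)}$. For $\rho=1/(1+\gamma)$ we have $(R-\rho)/(1+\rho)=\gamma$, so $q=2^{O(n)}$.

For the second claim, note that $R+1\le14n$. By averaging, some block $j$ satisfies
\[
\Pr_{\eta\sim\nu}\big[\|\eta\|\le R+1\text{ and }\|\eta_j\|_2>56\big]\le1/4.
\]
Let $v$ be a uniformly random unit vector in that block. Put $h(u)=1$ exactly when $\|u\|>R$, or when $\|u_j\|_2\le57$ and $\langle u_j,v\rangle\ge1/2$. For a fixed $u_j$ of length at most $57$, concentration on the sphere gives $\Pr_v[|\langle u_j,v\rangle|\ge1/2]\le2^{-\Omega(n^2)}$. By Markov's inequality we can fix $v$ so that both $\mu(h=1)$ and $\nu\big(\|\eta_j\|_2\le56,\ \langle\eta_j,v\rangle<-1/2\big)$ are $2^{-\Omega(n^2)}$.

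Finally, $h(v+\eta)=1$ if $\|\eta\|>R+1$. The same holds if $\|\eta_j\|_2\le56$ and $\langle\eta_j,v\rangle\ge-1/2$. So $h(v+\eta)=1$ with probability at least $3/4-o(1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We combine the code of \citet{PV05}, decoded as in \citet{GUV09}, with a random sparse inner code.

Let $p$ be a prime with $2\kappa^3<p\le4\kappa^3$, and let $m$ be the least integer with $\kappa^m\ge k$. Then $m\le\kappa$ and $\kappa^m\le\kappa k$. Call the elements of $\F_p^m$ \emph{symbols}. Their number is $N=p^m\le(\kappa k)^5\le2^{10\kappa}$.

\emph{The inner code.} Assign to each symbol a tuple of $n=12\kappa$ independent uniform positions in $\{1,\dots,k\}$. Call a symbol \emph{heavy} for $u$ if at least half of its tuple lies in $u$. If $|u|\le k/16$, this has probability at most $2^n16^{-n/2}=2^{-n}$. So the probability that some such $u$ has $k$ heavy symbols is at most $2^kN^k2^{-nk}<1$. Fix an assignment for which this does not happen. Its table has size $\mathrm{poly}(k)$.

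\emph{Encoding.} Fix an irreducible $E\in\F_p[Y]$ of degree $\kappa$. Read $\sigma$ as a polynomial $f$ of degree less than $\kappa$ with coefficients in $\{0,1\}$. Put $f_i=f^{\kappa^i}\bmod E$ for $0\le i<m$. The symbols of $\sigma$ are $(f_0(y),\dots,f_{m-1}(y))$ for $y\in\F_p$. Let $\Enc(\sigma)$ be the set of all positions in their tuples. Its weight is at most $pn\le48\kappa^4$.

\emph{Decoding.} Given $u$, list its heavy symbols. If there are $k$ or more, return the empty list. Otherwise there are fewer than $\kappa^m$. Linear algebra then gives a nonzero $Q\in\F_p[Z_0,\dots,Z_{m-1}]$, of degree less than $\kappa$ in each variable, that vanishes on all of them. The univariate polynomial
\[
Q^*(Z)=Q(Z,Z^\kappa,\dots,Z^{\kappa^{m-1}})
\]
has degree less than $\kappa k$. It is nonzero, because distinct monomials of $Q$ give distinct powers of $Z$. Find its roots in the field $\F_p[Y]/(E)$, and return those with coefficients in $\{0,1\}$. Berlekamp's algorithm does this in deterministic time $\mathrm{poly}(p,\kappa,k)$.

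\emph{Correctness.} Let $u\oplus u'=\Enc(\sigma)$ with $|u|,|u'|\le k/16$. Every position of $\Enc(\sigma)$ lies in $u$ or in $u'$, so every symbol of $\sigma$ is heavy for one of them. By symmetry, assume that the symbols at $p/2$ or more values of $y$ are heavy for $u$. Let $Q$ be the polynomial computed by $\Dec(u)$. Then $Q(f_0(Y),\dots,f_{m-1}(Y))$ has at least $p/2$ roots, while its degree is at most $m(\kappa-1)^2<p/2$. So it is the zero polynomial. Reducing modulo $E$ gives $Q^*(f)=0$, and hence $\sigma\in\Dec(u)$. \qed

\end{document}
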